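\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Bn}{\mathbb{B}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Stochastic Separation of Groups:\\ the Price of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Artificial Intelligence (AI) system seldom fails only once, and it is cheaper to correct a group of errors by one linear discriminant than to build a discriminant for each. The general stochastic separation theorem of Gorban, Grechuk and Tyukin provides a discriminant for each single point of an exponentially large, possibly dependent, sample with Smeared Absolute Continuity (SmAC). We prove that the same hypothesis provides one for every group of at most $k$ points, and we find how large $k$ can be. For $M$ points in $\R^n$, $\log n\ll\log M\ll n$, and SmAC constants $A<B$, the answer is
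\[
k=(1+o(1))\frac{A}{\sqrt{B^2-A^2}}\sqrt{\frac{n}{2\log M}}.
\]
Both the order and the constant are optimal. The underlying estimate is explicit and also covers exponentially large samples. For independent points with bounded densities the order rises to $n/\log M$, and we find the exact exponential capacity for every fixed $k\ge2$.
\end{abstract}

\begin{IEEEkeywords}
error correction, stochastic separation, dependent data, neighbourly polytopes, Gaussian width, blessing of dimensionality
\end{IEEEkeywords}

\section{Introduction}

Retraining a large AI system after each mistake is costly and may damage what the system already does well. A corrector is a lighter remedy. It cuts the faulty situation off from all others by a hyperplane and changes the response on one side only. Stochastic separation theorems \cite{GT} explain why such hyperplanes exist in high dimension.

Two features of real data complicate this picture. Observations depend on each other, and errors come in groups whose composition is not known in advance. The first difficulty was overcome by Gorban, Grechuk and Tyukin \cite[Theorem 1]{GGT}, see also \cite{GGGMT}. Under their SmAC condition, with constants $A,B,C$ and no independence, each of $M$ points in $\R^n$ can be separated from the rest with probability at least $1-\delta$, provided that
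\begin{equation}\label{eq:old}
M\le ab^n,\quad b=\min\{1.05,\,1/B,\,e^{A^2/9}\},
\end{equation}
where $a>0$ depends only on $A,B,C,\delta$.

In this work we treat both difficulties together. We ask that \emph{all} groups of at most $k$ points be separable from the rest, so the group may be chosen after the data are seen. The results are:
\begin{itemize}
\item The SmAC condition alone gives this property for $M\le\delta b_k^n/(60Cn)$, with an explicit $b_k>1$ (Theorem~\ref{th:main}).
\item If $A<B$, then $\log b_k$ is asymptotically optimal as $k\to\infty$, and this gives the law stated in the abstract. If also $B\le4/5$, the base $b_2$ for pairs is exactly optimal (Theorem~\ref{th:opt}).
\item For independent points with bounded densities, the optimal base is found for every $k\ge2$. Its logarithm has order $1/k$ instead of $1/k^2$ (Theorem~\ref{th:ind}).
\end{itemize}

The SmAC condition controls one point at a time, whereas a failure of separation is produced by $k$ points jointly. The main new step, Proposition~\ref{pr:thin}, assigns each failure to one member of the group, in such a way that this member is confined to a small set when all other points are frozen.

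\section{Mathematical foundations of group correction}

\subsection{Separable groups and the SmAC condition}

B\'ar\'any and F\"uredi \cite{BF} determined how many uniform points in a ball remain in convex position, and studied when their hull is $k$-neighbourly. Donoho and Tanner proved that Gaussian clouds are $k$-neighbourly for $k$ up to about $n/(2e\log(M/n))$ \cite{DT1}, and asked which other ensembles behave like the Gaussian one \cite{DT2}. Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} reached the order $n/\log^2(M/n)$ for independent log-concave points. Leroux \cite{Leroux} treated general independent identically distributed (i.i.d.) points when $M$ is not much larger than $n$.

In the theory of correctors, the separation of one prescribed tuple from a uniform sample in a ball appears in \cite{TGSR}. Optimal estimates for Fisher's discriminant were obtained in \cite{GGT21}, and a criterion for exponential separability of i.i.d. samples in \cite{GGMT}. The last two works concern single points. We are not aware of an earlier theorem on the separation of all groups in a dependent SmAC sample.

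Let $\Bn$ be the unit ball of $\R^n$, $V_n$ the Lebesgue measure, and $v_n=V_n(\Bn)$. The inner product is $(\bullet,\bullet)$.

\begin{definition}[\cite{GGT}]
Random points $\x_1,\dots,\x_M\in\R^n$ satisfy the SmAC condition with constants $A>0$, $B\in(0,1)$, $C\ge1$ if
\[
\PP(\x_i\in\Bn\setminus S\mid \x_j,\ j\ne i)\ge1-CB^n
\]
for each $i$, all values of the other points, and each convex $S$ with $V_n(S)\le A^nv_n$.
\end{definition}

Three comments are needed.
\begin{itemize}
\item The constants do not depend on $n$ or $M$. Requiring $C\ge1$ loses no generality.
\item The ball can be cut into $\lceil A^{-n}\rceil$ admissible convex pieces, so $A>B$ is impossible for large $n$. We assume $A\le B$ and put
\[
\kappa=\frac AB,\qquad \sigma=\frac{\kappa}{\sqrt{1-\kappa^2}}\quad(\text{if }\kappa<1).
\]
\item Suppose the points lie in $\Bn$ and their conditional densities satisfy
\begin{equation}\label{eq:dens}
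f(\x_i\mid\x_j,\ j\ne i)\le\frac{C}{\kappa^nv_n}.
\end{equation}
Integration over $S$ gives the SmAC condition for any $B\in(0,1)$ and $A=\kappa B$ \cite[Proposition 1]{GGT}.
\end{itemize}

\begin{definition}
Points $\x_1,\dots,\x_M$ are \emph{$k$-separable} if, for every index set $I$ with $1\le|I|\le k$,
\[
\conv\{\x_i:i\in I\}\cap\conv\{\x_l:l\notin I\}=\emptyset.
\]
\end{definition}

Equivalently, each such group is strictly separated from the rest by a hyperplane, or the points are the vertices of a $k$-neighbourly polytope. The case $k=1$ is the linear separability of \cite{GGT}.

\subsection{Gaussian width and thin sections}

Let $\g$ be a centred Gaussian vector in $\R^n$ with covariance $\mathrm{Id}/n$, so that $\E\|\g\|^2=1$. The \emph{width} of a nonempty compact set $S$ is
\[
w(S)=\E\max_{\x\in S}(\g,\x).
\]
It is nonnegative, additive under Minkowski sums, and unchanged by taking the convex hull. Also $w(\Bn)\le1$. The first two propositions are standard estimates, given with the constants we need.

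\begin{proposition}\label{pr:ury}
If $w(S)\le t$, then $V_n(\conv S)\le2t^nv_n$. Under the SmAC condition,
\[
\PP(\x_i\in S\mid\x_j,\ j\ne i)\le C\bigl(B^n+2(t/\kappa)^n\bigr).
\]
\end{proposition}
\begin{proof}
Urysohn's inequality \cite{Schneider} bounds $(V_n(\conv S)/v_n)^{1/n}$ by the spherical mean of the support function, which is $w(S)/\E\|\g\|$. Since $\E\|\g\|\ge(1+1/n)^{-1/2}$, the first claim follows. Cut $\conv S$ by parallel hyperplanes into at most $1+2(t/A)^n$ pieces of volume at most $A^nv_n$. Each has conditional probability at most $CB^n$.
\end{proof}

For $b>1$ write
\[
r(b)=\sqrt{1-b^{-2}}.
\]

\begin{proposition}\label{pr:finite}
Let $n\ge10$ and $1<b\le\sqrt2$. If $F\subset\Bn$ and $1\le|F|\le b^n/(60\sqrt n)$, then $w(F)\le r(b)-2/n$.
\end{proposition}
\begin{proof}
Let $\theta$ be uniform on the unit sphere and put $u=\E\max_{\x\in F}|(\theta,\x)|$. Then $w(F)\le u$. The coordinate $\theta_1$ has density $c_n(1-t^2)^{(n-3)/2}$, where $2c_n\le\sqrt n$. The function $\varphi(t)=(1-t^2)^{-(n-3)/2}$ is convex and increasing on $[0,1)$. By Jensen's inequality,
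\[
\varphi(u)\le|F|\,\E\varphi(|\theta_1|)=2c_n|F|\le b^n/60.
\]
Suppose that $u>r-2/n$, where $r=r(b)$. Then $u^2\ge r^2-4r/n$. Since $rb^2\le\sqrt2$, we get $1-u^2\le b^{-2}(1+6/n)$. Hence $\varphi(u)\ge b^{n-3}e^{-3}>b^n/57$, a contradiction.
\end{proof}

Let $\Omega$ be a set of $k$-tuples of points. An \emph{$i$-section} of $\Omega$ is the set of values taken by the $i$th member over all tuples in $\Omega$ whose other members are prescribed. Only nonempty sections are considered. For $0<r<1$ put
\[
\rho_k(r)=k\left(\frac1{r^2}+\frac{(k-1)^2}{1-r^2}\right)^{-1/2}.
\]
The derivative of $\rho_k(r)$ in $k$ has the sign of $1-kr^2$. Thus $\rho_j(r)\le\rho_k(r)$ for $1\le j\le k\le r^{-2}$.

\begin{proposition}\label{pr:thin}
Let $0<r<1$, $kr^2\le1$, and let $K\subset\R^n$ be compact with $w(K)\le r$. Let $\lambda_1,\dots,\lambda_k\ge0$ have sum one. Let $\Omega$ be a finite set of tuples $(\y_1,\dots,\y_k)$ of points in $\Bn$ such that $\sum_i\lambda_i\y_i\in K$. Then there is a partition $\Omega=\Omega_1\cup\dots\cup\Omega_k$ in which every $i$-section of $\Omega_i$ has width at most $\rho_k(r)$.
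\end{proposition}

Assigning every tuple to the member with the largest weight would give only the bound $kr$, which loses the sharp constant. Instead, we choose a tuple by maximising a correlated Gaussian functional and then resample one block of the noise. The choice of covariance is suggested by the perturbation sampling of Gaussian fields \cite{PY}. The last step is the usual degeneracy ordering from graph theory.

\begin{proof}
For $k=1$ we have $\Omega\subset K$ and $\rho_1(r)=r$. Let $k\ge2$ and $\Omega\ne\emptyset$. Denote by $\omega$ the smallest width of an $i$-section of $\Omega$, over all $i$. We first show that $\omega\le\rho_k(r)$.

Put $a=\lambda/\|\lambda\|$, $q=r\sqrt k\le1$, and
\[
p=\frac{k-q^2}{(k-1)q^2}\ge1,\qquad P=\mathrm{Id}+(p-1)aa^{\top}.
\]
Let $\bxi=(\bxi_1,\dots,\bxi_k)$ be centred jointly Gaussian vectors in $\R^n$ with $\E\,\bxi_i\bxi_j^{\top}=P_{ij}\mathrm{Id}/n$. Let $H(\bxi)$ be the maximum of $\sum_j(\bxi_j,\y_j)$ over $\Omega$. From now on $(\y_1,\dots,\y_k)$ is the maximiser, with ties resolved by a fixed order.

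\emph{Resampling.} Fix $i$, take $\g$ independent of $\bxi$, and set
\[
\bxi'_j=\bxi_j+\frac{P_{ij}}{P_{ii}}\bigl(\sqrt{P_{ii}}\,\g-\bxi_i\bigr),\quad j=1,\dots,k.
\]
The family $\bxi_j-(P_{ij}/P_{ii})\bxi_i$ is independent of $\bxi_i$. Hence $\bxi'$ has the same law as $\bxi$. Note that $\bxi_i'=\sqrt{P_{ii}}\,\g$.

Let $\z$ maximise $(\g,\bullet)$ on the $i$-section through $(\y_1,\dots,\y_k)$. Replacing $\y_i$ by $\z$ gives a tuple in $\Omega$, so
\[
H(\bxi')\ge\sum_j(\bxi'_j,\y_j)+\sqrt{P_{ii}}\,(\g,\z-\y_i).
\]
As $\g$ is independent of the maximiser, $\E(\g,\y_j)=0$ for all $j$, and $\E(\g,\z)\ge\omega$. Take expectations and cancel $\E H(\bxi')=\E H(\bxi)$. This gives
\[
\sum_jP_{ij}\E(\bxi_i,\y_j)\ge\omega P_{ii}^{3/2}.
\]
Sum over $i$ and use $\sum_iP_{ii}=p+k-1$. By convexity,
\begin{equation}\label{eq:low}
T:=\sum_{i,j}P_{ij}\E(\bxi_i,\y_j)\ge\omega\,\frac{(p+k-1)^{3/2}}{\sqrt k}.
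\end{equation}

\emph{An upper bound for $T$.} Put $\bar\bxi=\sum_ia_i\bxi_i$ and $\bar\y=\sum_ia_i\y_i$. Then
\[
T=p\,\E(\bar\bxi,\bar\y)+\E\sum_i(\bxi_i-a_i\bar\bxi,\ \y_i-a_i\bar\y).
\]
The vector $\bar\bxi/\sqrt p$ has the law of $\g$. The point $\bar\y$ lies in $K/\|\lambda\|$, whose width is at most $q$ because $\|\lambda\|\ge k^{-1/2}$. Therefore $\tau=\E(\bar\bxi,\bar\y)/\sqrt p$ satisfies $\tau\le q$. Also $\tau^2\le\E\|\bar\y\|^2$ by the Cauchy--Schwarz inequality. Next,
\begin{align*}
\E\sum_i\|\bxi_i-a_i\bar\bxi\|^2&=k-1,\\
\E\sum_i\|\y_i-a_i\bar\y\|^2&\le k-\E\|\bar\y\|^2\le k-\tau^2.
\end{align*}
Hence $T\le p^{3/2}\tau+\sqrt{(k-1)(k-\tau^2)}$. Since $p\ge1$, this expression is nondecreasing in $\tau\in[-\sqrt k,1]$, and we may replace $\tau$ by $q$. Using $k-q^2=p(k-1)q^2$, we get
\[
T\le q\sqrt p\,(p+k-1).
\]
Together with \eqref{eq:low}, this yields
\[
\omega^2\le\frac{kq^2}{1+(k-1)/p}=\rho_k(r)^2.
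\]

\emph{The partition.} Choose $i$ and an $i$-section of width at most $\rho_k(r)$, and move all tuples that form it to $\Omega_i$. The remaining set satisfies the same assumptions, so we can repeat until it is empty. For a given $i$, each choice of the other $k-1$ members is used at most once. Thus the $i$-sections of $\Omega_i$ are exactly the sections that were moved there.
\end{proof}

\subsection{General stochastic separation theorem for groups}

Let $s_k$ be the positive root of
\[
\Phi_k(s):=\frac{k^2s(1+s)^{k-1}}{1+(k-1)^2s}=\kappa^2.
\]
This function arises from the identity
\begin{equation}\label{eq:phi}
\Phi_k(b^2-1)=b^{2k}\rho_k(r(b))^2.
\end{equation}
It is increasing, with $\Phi_k(0)=0$ and $\Phi_k(1/k)\ge1$. For $s\le1/k$ we have $(1+s)^{k-1}\le1+(k-1)^2s$. This is an equality for $k\le2$, and for $k\ge3$ it follows from $e^t\le1+2t$ on $[0,1]$. Consequently,
\begin{equation}\label{eq:sk}
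\kappa^2/k^2\le s_k\le1/k,
\end{equation}
with equality on the left for $k=1,2$.

\begin{theorem}\label{th:main}
Let $\x_1,\dots,\x_M\in\R^n$ satisfy the SmAC condition, and let $k\ge1$, $0<\delta\le1$. The points are $k$-separable with probability greater than $1-\delta$, provided that
\[
M\le\frac{\delta\,b_k^n}{60\,Cn},\qquad b_k=\min\bigl\{\sqrt{1+s_k},\ B^{-1/k}\bigr\}.
\]
\end{theorem}
\begin{proof}
Write $b=b_k$, $r=r(b)$, $\rho=\rho_k(r)$ and $\eta=\delta/(60C)$. By \eqref{eq:phi} and \eqref{eq:sk}, we have $b\le\sqrt2$, $kr^2\le1$, and
\begin{equation}\label{eq:choice}
B\le b^{-k},\qquad\rho/\kappa\le b^{-k}.
\end{equation}
The assumption on $M\ge1$ forces $n\ge10$.

Let $\Lambda_j$ be the set of probability vectors in $\R^j$ whose entries are multiples of $1/(jn)$. Every probability vector is within $\ell_1$-distance $1/n$ of $\Lambda_j$, and
\[
|\Lambda_j|\le\binom{j(n+1)}{j}\le(e(n+1))^j\le(3n)^j.
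\]
Fix $0<\epsilon\le1/(2n)$. Choose a finite $\Gamma\subset\Bn$ and a measurable map $\pi:\R^n\to\Gamma$ with $\|\pi(\x)-\x\|\le\epsilon$ on $\Bn$. Put $\y_l=\pi(\x_l)$.

Take a proper index set $I$ of size $j$, $1\le j\le k$, and $\lambda\in\Lambda_j$ indexed by $I$. By Proposition~\ref{pr:finite}, the set
\[
K=\conv\{\y_l:l\notin I\}+(2/n)\Bn
\]
has width at most $r$. Let $\Omega$ consist of all tuples $(\z_i)_{i\in I}$ of points of $\Gamma$ with $\sum_i\lambda_i\z_i\in K$. For each of the finitely many possible values of $(\y_l)_{l\notin I}$, fix a partition $(\Omega_i)_{i\in I}$ given by Proposition~\ref{pr:thin}. Let $E(I,\lambda,i)$ be the event that $\x_i\in\Bn$ and $(\y_m)_{m\in I}\in\Omega_i$.

Condition on all points except $\x_i$. This fixes $\Omega_i$ and the other members of the tuple. The event is then either impossible, or forces $\x_i$ into the $\epsilon$-neighbourhood of a fixed $i$-section of $\Omega_i$. This neighbourhood has width at most $\rho_j(r)+\epsilon\le\rho+\epsilon$. By Proposition~\ref{pr:ury},
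\[
\PP(E(I,\lambda,i))\le C\bigl(B^n+2(\rho+\epsilon)^n/\kappa^n\bigr).
\]

Suppose all points lie in $\Bn$ but are not $k$-separable. Then some convex combination $\sum_{i\in I}\nu_i\x_i$ belongs to $\conv\{\x_l:l\notin I\}$. Replacing $\nu$ by a nearest $\lambda\in\Lambda_{|I|}$, and each $\x_l$ by $\y_l$, creates an error of at most $1/n+2\epsilon\le2/n$. So $\sum_{i\in I}\lambda_i\y_i\in K$, and one of the events $E(I,\lambda,i)$ occurs. Their number is at most
\[
\sum_{j=1}^k\frac{M^j}{j!}(3n)^jj\le e(3nM)^k.
\]
Some point leaves $\Bn$ with probability at most $MCB^n$. Let $\epsilon\to0$ and use \eqref{eq:choice}. The probability of failure is at most
\begin{align*}
MCB^n+3eC(3nM)^kb^{-kn}&\le C\eta+3eC(3\eta)^k\\
&\le(1+9e)C\eta<\delta.\qedhere
\end{align*}
\end{proof}

For $k=1$ we recover the theorem of \cite{GGT}, apart from the factor $1/n$, with a base no smaller than that in \eqref{eq:old}.

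\begin{example}[Interacting data]
Let the sample have a positive joint density on $(\Bn)^M$ that changes by a factor of at most $\kappa^{-n}$ when any one point is moved. Then \eqref{eq:dens} holds with $C=1$. Since $B$ may be taken arbitrarily small, we may use $b_k=\sqrt{1+s_k}$. For $\kappa=1/2$ and $n=1000$, all pairs among $2.4\cdot10^6$ points are separable with probability above $0.99$. Here the base $\sqrt{17/16}$ for pairs exceeds the base \eqref{eq:old} for single points, which is at most $e^{1/36}$.
\end{example}

Now let $A<B$. For fixed $y>0$ we have $\Phi_k(y/k^2)\to y/(1+y)$ as $k\to\infty$. Hence $k^2s_k\to\sigma^2$ and
\begin{equation}\label{eq:asym}
\log b_k=(1+o(1))\frac{\sigma^2}{2k^2}.
\end{equation}
Consider sample sizes $M=M(n)$ such that
\begin{equation}\label{eq:range}
\frac{\log M}{\log n}\to\infty,\qquad\frac{\log M}{n}\to0,
\end{equation}
and put $k_*=\sigma\sqrt{n/(2\log M)}$.

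\begin{corollary}\label{cor:law}
Let $A<B$, $0<\epsilon<1$, and assume \eqref{eq:range}. Every SmAC sample is $\lfloor(1-\epsilon)k_*\rfloor$-separable with probability tending to one.
\end{corollary}
\begin{proof}
For $k=\lfloor(1-\epsilon)k_*\rfloor\to\infty$, \eqref{eq:asym} gives $n\log b_k\ge(1+o(1))(1-\epsilon)^{-2}\log M$. Apply Theorem~\ref{th:main} with $\delta=60CnMb_k^{-n}\to0$.
\end{proof}

\section{Optimality for dependent data}

\subsection{Groups with a short mean}

A group is inseparable if its mean falls inside the hull of the other points. We first recall that a large uniform sample surrounds a ball. Estimates of this kind are well known \cite{BF,Piv}.

\begin{proposition}\label{pr:hull}
Let $0<r=r_n\le1/\sqrt2$. The hull of $N\ge n^3(1-r^2)^{-n/2}$ independent uniform points in $\Bn$ contains $(r+1/n)\Bn$ with probability tending to one.
\end{proposition}
\begin{proof}
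For a unit vector $\theta$ and a uniform point $\x$, the density of $(\theta,\x)$ is $(v_{n-1}/v_n)(1-t^2)^{(n-1)/2}$, and $v_{n-1}/v_n\ge1/2$. Integrating over $[r+2/n,r+3/n]$ gives, for large $n$,
\[
\PP\bigl((\theta,\x)\ge r+2/n\bigr)\ge c(1-r^2)^{n/2}/n,
\]
with an absolute $c>0$. Take a $1/n$-net of the sphere with at most $(3n)^n$ elements. With probability at least $1-(3n)^ne^{-cn^2}$, each of the corresponding caps contains a sample point. The support function of the hull is then at least $r+1/n$ in every direction.
\end{proof}

For $k\ge2$ and $0<r\le k^{-1/2}$, let $G_k(r)$ be the $k\times k$ matrix with unit diagonal and all other entries equal to $(kr^2-1)/(k-1)$. Its eigenvalues are $kr^2$ and, with multiplicity $k-1$, $k(1-r^2)/(k-1)$. Its determinant is
\[
D_k(r)=kr^2\left(\frac{k(1-r^2)}{k-1}\right)^{k-1}.
\]
The mean of $k$ unit vectors with Gram matrix $G_k(r)$ has norm $r$. The diagonal entries of $G_k(r)^{-1}$ equal $\rho_k(r)^{-2}$, so each of these vectors is at distance exactly $\rho_k(r)$ from the span of the others. This is the quantity that appeared in Proposition~\ref{pr:thin}.

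\begin{proposition}\label{pr:plant}
Fix $\kappa'>\kappa$. Let $k$ and $r$, possibly depending on $n$, satisfy $2\le k\le\sqrt n$, $kr^2\le1$ and $\rho_k(r)\ge\kappa'$. Let $M\ge k+n^3(1-r^2)^{-n/2}$. For large $n$ there are $M$ random points in $\Bn$ that satisfy \eqref{eq:dens} with $C=1$ and are $k$-separable with probability tending to zero.
\end{proposition}
\begin{proof}
Apply a uniformly random orthogonal transformation to $k$ vectors with Gram matrix $G_k(r)$, obtaining $\z_1,\dots,\z_k$. Independently, take i.i.d. uniform points $\U_1,\dots,\U_M$ in $\Bn$. Put
\[
\x_i=(1-1/n)\z_i+\U_i/n\ \ (i\le k),\quad \x_i=\U_i\ \ (i>k).
\]
The mean of the first $k$ points has norm at most $r+1/n$. By Proposition~\ref{pr:hull}, it lies in the hull of the rest with probability tending to one.

It remains to check \eqref{eq:dens} for $i\le k$. Condition on all $\z_j,\U_j$ with $j\ne i$. Then $(1-1/n)\z_i$ is uniform on an $(n-k)$-dimensional sphere of radius $R=(1-1/n)\rho_k(r)\le1$. By monotonicity of the surface area of convex bodies, a ball of radius $1/n$ covers at most the fraction $(nR)^{k-n}$ of this sphere. So the conditional density of $\x_i$ is at most
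\[
(nR)^{k-n}n^n/v_n\le n^kR^{-n}/v_n.
\]
For large $n$ this is below $\kappa^{-n}/v_n$, since $n^k=e^{o(n)}$ and $\kappa'>\kappa$. Averaging preserves the bound when we condition only on the points $\x_j$, $j\ne i$.
\end{proof}

Groups with a short mean also appear by chance.

\begin{proposition}\label{pr:second}
Fix $k\ge2$, $b>1$, $0<t\le k^{-1/2}$ and $t'>t$. Put $Q=b^{2k}D_k(t)$. Let $p_n$ be the probability that, among $N=\lceil b^n\rceil$ independent uniform points in $\Bn$, some $k$ have a mean of norm at most $t'$. If $Q>1$, then $p_n\to1$. If $Q\le1$, then $p_n\ge Q^{n/2}e^{-o(n)}$.
\end{proposition}
\begin{proof}
We use the second moment method and write $D=D_k(t)$. For fixed $m$, the Gram matrix of $m$ uniform points has density $c_{n,m}(\det H)^{(n-m-1)/2}$ on the positive definite matrices $H$ with all $H_{ii}\le1$. This follows from the Wishart Jacobian \cite{Muirhead}. The constant $c_{n,m}=\Gamma(n/2+1)^m/\Gamma_m(n/2)$, where $\Gamma_m$ is the multivariate gamma function, is $e^{o(n)}$.

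Every principal $j\times j$ minor of $G_k(t)$ is at least $D^{j/k}$. Indeed, the ratio of two successive minors is the squared distance from one vector to the span of $j-1$ others, and by symmetry it does not increase with $j$. We also use the Hadamard--Fischer inequality \cite{HJ} for principal submatrices of a positive definite matrix:
\[
\det H_{I\cup J}\le\det H_I\,\det H_J/\det H_{I\cap J}.
\]

Call a $k$-subset good if its Gram matrix is entrywise within $\gamma$ of $G_k(t)$. For small $\gamma$ its mean has norm at most $t'$. Given $\epsilon>0$, take $\gamma$ small and then $n$ large. By the facts above, a given subset is good with probability at least $D^{n/2}e^{-\epsilon n}$. Two subsets sharing $j\ge1$ points are both good with probability at most $D^{(2-j/k)n/2}e^{\epsilon n}$. Disjoint subsets are independent. Thus the number $Z$ of good subsets satisfies
\[
\frac{\E Z^2}{(\E Z)^2}\le1+c(k)\,e^{3\epsilon n}\sum_{j=1}^kQ^{-jn/(2k)}.
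\]
Both claims follow from $p_n\ge(\E Z)^2/\E Z^2$, since $\epsilon$ is arbitrary.
\end{proof}

\subsection{The sharp thresholds}

Fix $A,B,C$. Let $\beta_k$ be the supremum of all $b$ such that every sequence of SmAC samples of sizes $M\le b^n$ is $k$-separable with probability tending to one. By Theorem~\ref{th:main}, $\beta_k\ge b_k$.

\begin{theorem}\label{th:opt}
Let $A<B$.
\begin{enumerate}
\item For $\epsilon>0$ and $M$ as in \eqref{eq:range}, there are SmAC samples that are $\lceil(1+\epsilon)k_*\rceil$-separable with probability tending to zero.
\item $\log\beta_k=(1+o(1))\,\sigma^2/(2k^2)$ as $k\to\infty$.
\item If $B\le4/5$, then $\beta_2=b_2=\sqrt{1+\kappa^2/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $y>\sigma^2$ and $k\to\infty$,
\begin{equation}\label{eq:lim}
\rho_k(\sqrt y/k)^2\to y/(1+y)>\kappa^2.
\end{equation}

1) Put $k=\lceil(1+\epsilon)k_*\rceil$, $y=(1+\epsilon)\sigma^2$ and $r=\sqrt y/k$. By \eqref{eq:range}, $k\to\infty$, $k=o(\sqrt n)$, and
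\[
k+n^3(1-r^2)^{-n/2}\le M^{1/(1+\epsilon)+o(1)}.
\]
In view of \eqref{eq:lim}, Proposition~\ref{pr:plant} applies.

2) The lower bound is \eqref{eq:asym}. For $y>\sigma^2$ and any sufficiently large fixed $k$, Proposition~\ref{pr:plant} and \eqref{eq:lim} give $\beta_k\le(1-y/k^2)^{-1/2}$.

3) Here $s_2=\kappa^2/4$ and $1/B\ge5/4$, so $b_2=\sqrt{1+\kappa^2/4}$. Take $b_2<b<b'<b''<\sqrt2$. Consider $\lfloor b''^{\,n}\rfloor$ independent uniform points in $\Bn$, and let $E$ be the event that they are not $2$-separable. Apply Proposition~\ref{pr:second} to $\lceil b^n\rceil$ of them, with $t=r(b)$ and $t'=r(b')$. Apply Proposition~\ref{pr:hull} to the others, with $r=t'$. Since
\[
Q=b^4D_2(t)=4(b^2-1)>\kappa^2
\]
and $\kappa<1$, we obtain $\kappa^{-n}\PP(E)\to\infty$.

Multiply the joint density by $\kappa^{-n}$ on $E$ and normalise it. Any two values of the new density on $(\Bn)^M$ differ by a factor of at most $\kappa^{-n}$, so \eqref{eq:dens} holds with $C=1$. The new probability of $E$ is at least $\kappa^{-n}\PP(E)/(1+\kappa^{-n}\PP(E))\to1$. Hence $\beta_2\le b''$, and $b''$ can be arbitrarily close to $b_2$.
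\end{proof}

All these examples satisfy \eqref{eq:dens}. Thus Corollary~\ref{cor:law} cannot be improved even under this stronger hypothesis.

\section{Separation theorem for independent data}

Independence rules out the cancellation used in Proposition~\ref{pr:plant}, and much larger groups become separable. For $k\ge2$, the function $D_k$ increases from $0$ to $1$ on $(0,k^{-1/2}]$. Hence there is a unique $d_k>1$ such that
\begin{equation}\label{eq:dk}
d_k^{2k}D_k\bigl(r(d_k)/\kappa\bigr)=1,\qquad r(d_k)<\kappa/\sqrt k.
\end{equation}
The proof below uses rearrangement in the way Paouris and Pivovarov \cite{PaPi} used it for random convex sets.

\begin{theorem}\label{th:ind}
Let $k\ge2$ and $0<\kappa,\delta\le1$. Let $\x_1,\dots,\x_M$ be independent points in $\Bn$ with densities at most $C/(\kappa^nv_n)$. They are $k$-separable with probability greater than $1-\delta$, provided that
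\[
M\le\frac{\delta\,d_k^n}{60\,Cn^{3/2}}.
\]
For fixed $k$ and $b>d_k$, there are such samples of size at most $b^n$ that are $k$-separable with probability tending to zero.
\end{theorem}
\begin{proof}
Put $r=r(d_k)$, $t=r/\kappa$, $\eta=\delta/(60C)$ and $D_1(t)=t^2$. Again $d_k\le\sqrt2$ and $n\ge10$. The number $-\frac1j\log D_j(t)$ is the relative entropy of the Bernoulli law with parameter $1/j$ with respect to that with parameter $t^2$. It decreases in $j$ for $j\le t^{-2}$. So \eqref{eq:dk} implies
\begin{equation}\label{eq:Dj}
D_j(t)\le d_k^{-2j},\qquad 1\le j\le k.
\end{equation}

Fix a proper index set $I$ of size $j\le k$ and $\lambda\in\Lambda_j$. Condition on the points outside $I$, and let $K$ be the $1/n$-neighbourhood of their hull. By Propositions~\ref{pr:ury} and~\ref{pr:finite}, $V_n(K)\le2r^nv_n$.

The Rogers--Brascamp--Lieb--Luttinger inequality \cite{BLL} states that, for $f_m\ge0$ and real $c_{mi}$, the integral $\int\prod_mf_m(\sum_ic_{mi}\x_i)\prod_id\x_i$ does not decrease when each $f_m$ is replaced by its symmetric decreasing rearrangement. Apply it to the indicator of $K$ and the densities of $\x_i$, $i\in I$.

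Convolution preserves the class of radially nonincreasing functions. Therefore each rearranged density may in turn be replaced by the uniform density on $\kappa C^{-1/n}\Bn$ without decreasing the probability. With $\U_i$ independent and uniform in $\Bn$,
\begin{align*}
\PP\Bigl(\sum_i\lambda_i\x_i\in K\Bigr)&\le\PP\Bigl(\Bigl\|\sum_i\lambda_i\U_i\Bigr\|\le(2C)^{1/n}t\Bigr)\\
&\le2C\,\PP\Bigl(\Bigl\|\sum_i\lambda_i\U_i\Bigr\|\le t\Bigr).
\end{align*}
The last step holds because the sum has a radially nonincreasing density. We claim that
\begin{equation}\label{eq:small}
\PP\Bigl(\Bigl\|\sum_i\lambda_i\U_i\Bigr\|\le t\Bigr)\le(2\sqrt n)^jD_j(t)^{n/2}.
\end{equation}

This is clear for $j=1$. For $j\ge2$, transform $(\U_i)$ into $(\W_1,\dots,\W_j)$ by a $j\times j$ orthogonal matrix with first row $\lambda/\|\lambda\|$. On the event in \eqref{eq:small}, $\|\W_1\|^2\le\mu_1:=jt^2$ and $\sum_i\|\W_i\|^2\le j$. Since $\mu_2:=(j-\mu_1)/(j-1)\ge\mu_1$, it follows that
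\[
\|\W_1\|^2/\mu_1+\sum_{i\ge2}\|\W_i\|^2/\mu_2\le j.
\]
This ellipsoid has volume $v_{nj}j^{nj/2}D_j(t)^{n/2}$. The bounds $(s/e)^s\le\Gamma(s+1)\le e\sqrt s\,(s/e)^s$, $s\ge1$, give $v_{nj}j^{nj/2}\le(2\sqrt n\,v_n)^j$. This proves \eqref{eq:small}.

As in Theorem~\ref{th:main}, a failure of $k$-separability implies $\sum_i\lambda_i\x_i\in K$ for some $I$ and $\lambda$. By \eqref{eq:Dj} and \eqref{eq:small}, its probability is at most
\[
2C\sum_{j=1}^k\frac{(6n^{3/2}Md_k^{-n})^j}{j!}\le2C(e^{6\eta}-1)<\delta.
\]

For the last claim choose $d_k<b'<\min\{b,\sqrt2\}$. Take $\lceil b'^{\,n}\rceil$ uniform points in $\kappa\Bn$ and $\lceil n^3b'^{\,n}\rceil$ uniform points in $\Bn$, all independent. Since $b'^{\,2k}D_k(t)>1$, Proposition~\ref{pr:second} with $t'=r(b')/\kappa$ gives $k$ points of the first kind whose mean lies in $r(b')\Bn$. By Proposition~\ref{pr:hull}, the hull of the points of the second kind contains this ball. Both events have probability tending to one.
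\end{proof}

As $k\to\infty$, equation \eqref{eq:dk} gives $\log d_k\sim\kappa^2u/(2k)$, where $u\in(0,1)$ solves $ue^{1-(1-\kappa^2)u}=1$. In the range \eqref{eq:range}, all groups of size up to $(1-o(1))\kappa^2un/(2\log M)$ are therefore separable with high probability. The theorem covers all four models in \cite[Examples 1--4]{GGT}.

\begin{example}[Unit ball]
For $\kappa=1$, the threshold of $k$-separability of uniform points in $\Bn$ is
\[
M=\left(1+\frac{(k-1)^{k-1}}{k^k}\right)^{n/2+o(n)}.
\]
For large $k$ this agrees with the Gaussian constant $1/(2e)$ of \cite{DT1}. The model is the one studied in \cite{BF}, and we claim no priority for this special case.
\end{example}

\section{Conclusion}

The SmAC condition supports the correction of whole groups of errors. Every group of up to $(1-o(1))\sigma\sqrt{n/(2\log M)}$ points can be cut off by one hyperplane, and this size cannot be increased by any fixed factor. For independent points with bounded densities the admissible size has order $n/\log M$. In the worst case, dependence thus costs a square root.

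Some questions remain. For dependent data we have found the optimal base exactly for pairs (when $A<B\le4/5$) and asymptotically for large $k$, but not for each fixed $k\ge3$. We have not established sharpness for samples of polynomial size, or for $A=B$. Finally, the separating functionals can be found by linear programming, but our proofs do not supply a non-iterative formula for them.

\end{document}
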